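# How Robust Can Your Attention Be? The Optimal Cost of Poisoned Pretraining for In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning depends on pretraining prompts that an attacker may have altered. Bonnerjee et al. (2025) study how a privately trained linear attention head responds to one corrupted prompt. We determine what is achievable when a fraction of the prompts is corrupted. For regression tasks in an unknown $r$-dimensional subspace, clean pretraining gives error $O(r/L)$ on prompts of length $L$. We prove that, in high dimension, any constant fraction of poison raises the minimax error to order $\sqrt{r/L}$ for linear transformers of any fixed depth. This holds for every width, training algorithm and number of prompts. A single head, trained in polynomial time with differential privacy, attains this rate. For fixed $r$, we also determine the value of depth up to logarithmic factors: each layer divides the error by three, and the clean exponent returns at depth $\frac12\log_3L$.

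## 1 Introduction

A pretrained transformer can solve a new task from examples placed in its prompt. Linear attention on regression tasks is the standard tractable model of this ability (Ahn et al., 2023; Zhang et al., 2024; Lu et al., 2025). Pretraining teaches the model which tasks to expect, so that a short context suffices to identify one.

Pretraining corpora are hard to audit, and inserted documents can change a model's behavior (Souly et al., 2025). Bonnerjee et al. (2025) propose a differentially private algorithm, `NoisyHead`, for pretraining a linear attention head. They argue that its truncation steps also protect against corrupted prompts. Their robustness theorem treats one randomly chosen prompt whose features and labels are shifted.

We ask how far such a guarantee can be taken. If a fraction of the prompts is poisoned, what is the smallest test error that any pretraining algorithm can promise?

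### 1.1 Main Results

Features have dimension $D$, prompts have length $L$, and the clean tasks lie in an unknown subspace of dimension $r$. Let $\omega$ be the ratio of poisoned prompts to clean ones. It may exceed one.

**Theorem 1.1 (Informal).** *With enough training prompts, the best worst-case error of a depth-$\ell$ linear transformer is*
$$
\frac rL+\min\Big\{3^{-\ell}\sqrt{\frac{\omega r}{L}},\;9^{-\ell},\;\frac DL\Big\}.
$$
*At each fixed depth this holds up to constants. Uniformly in depth, it holds up to a power of $r\log(3L(1+\omega))$, with the test loss capped at one.*

Poisoning one percent of the prompts therefore halves the in-context learning exponent, from $L^{-1}$ to $L^{-1/2}$, once $D\gtrsim\sqrt L$. More data and more heads do not repair the loss.

Our contributions are the following.

**(1)** We give a private, polynomial-time algorithm that attains the optimal rate with one head (Theorem 3.1). Given enough prompts, its error vanishes whenever the clean fraction is much larger than $r/L$.

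**(2)** We prove a lower bound for all pretraining algorithms, private or not (Theorem 4.1). The attack inserts only correctly labeled regression prompts.

**(3)** We construct deep linear transformers that match the dependence on depth in this lower bound (Theorem 4.2).

**(4)** We show that, when $L\asymp D$, the objective of `NoisyHead` is defeated by any poisoned fraction much larger than $1/D$ (Proposition 5.1).

### 1.2 Related literature and notations

The closest result is Theorem 5.1 of Bonnerjee et al. (2025). We use their attention model and privacy definition, but none of their theorems. Halder et al. (2026) study how clean performance scales with the poison rate, experimentally and in a solvable model. Anwar et al. (2024) and Kumano (2026) study the adversarial robustness of in-context predictions. Kong et al. (2020) and Das et al. (2023) estimate regression parameters from corrupted batches, without restricting the architecture of the predictor. We know of no earlier minimax rate for poisoned pretraining of attention models.

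Several ideas in our proofs are borrowed. The lower bound builds on the weakness of linear estimators for sparse signals (Donoho et al., 1990) and on derivative inequalities for polynomials, as used by Nisan and Szegedy (1994). Schramm and Wein (2022) study low-degree estimation in planted models. The deep construction starts with a list-decoding argument in the style of Charikar et al. (2017) and Diakonikolas et al. (2018). It then adapts the probabilistic polynomial for OR (Aspnes et al., 1994), which rests on isolation (Valiant and Vazirani, 1986). Coupling radii to sampling rates follows Linial and Saks (1993).

#### 1.2.1 Notation

We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, and $\preceq$ for the semidefinite order. Let $\mathcal K$ be the set of symmetric $D\times D$ matrices with $0\preceq\Gamma\preceq I$. The constants $c,C,C_i$, and those hidden in $\lesssim$, are absolute unless a parameter is said to be fixed.

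## 2 Problem Formulation

**Prompts.** A clean prompt is generated by drawing a task $w\sim\pi$ and setting
$$
y_i=\langle w,x_i\rangle+\epsilon_i,\qquad i\in[L+1].
$$
The $x_i$ are uniform on the sphere of radius $\sqrt D$, the $\epsilon_i$ are standard normal, and all are independent. These are the features of Bonnerjee et al., rescaled by $\sqrt D$.

If $\pi$ were known, the learner could ignore its training data. We therefore let $\pi$ range over the class $\mathcal P_r$ of laws supported on the unit ball of some $r$-dimensional subspace. Throughout, $1\le r\le\min\{D,L\}$.

**Models.** The prompt matrix $E$ has columns $(x_i,y_i)$ for $i\le L$ and a last column $(x_{L+1},0)$. A *linear transformer of depth $\ell$* pads $E$ with any number of zero rows and applies $\ell$ layers
$$
E\leftarrow E+\sum_jW_j^{PV}H\,W_j^{KQ}E,\qquad H=\frac1L\sum_{i\le L}E_{\cdot i}E_{\cdot i}^\top .
$$
Each layer has its own weights and any number of heads. The query is left out of $H$, as in Ahn et al. (2023). The output is a linear functional of the last column.

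The prediction thus has the form $\hat y=\langle f,x_{L+1}\rangle$, where $f$ is a polynomial of degree at most $3^\ell$ in the context. The head trained by `NoisyHead` is the special case
$$
f=\Gamma h,\qquad h=\frac1L\sum_{i\le L}y_ix_i .
$$

Given the task and the context, the excess squared prediction error is $\|f-w\|^2$. Predicting zero has error at most one, and we define
$$
\mathcal R_\pi(f)=\mathbb E\min\{\|f-w\|^2,1\}.
$$
The cap strengthens our lower bound, and our single-head upper bound holds without it. Only Theorem 4.2 relies on it.

**Poisoning.** We use the contamination model of Huber (1964), with an adaptive attacker. Each of $N$ independent clean prompts is marked independently with probability $\eta\in(0,1)$. The attacker knows $\pi$, sees all prompts, and replaces the marked ones arbitrarily. The learner knows $\eta$ and $r$, but not the marks. Put
$$
\alpha=1-\eta,\qquad \omega=\eta/\alpha,\qquad n=\alpha N .
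$$
The minimax risk is
$$
\mathfrak R_\ell(N)=\inf_{\text{learner}}\ \sup_{\pi\in\mathcal P_r,\ \text{attacker}}\mathbb E\,\mathcal R_\pi(\hat f),
$$
where the learner may be randomized and must output a linear transformer of depth $\ell$. Our rates are expressed through
$$
\Phi(q)=\frac rL+\min\Big\{\frac1q\sqrt{\frac{\omega r}L},\ \frac1{q^2},\ \frac DL\Big\}.
$$

## 3 Robust and Differentially Private Pretraining

An algorithm is *$(\varepsilon,\delta)$-differentially private* if its output laws $P,P'$ on any two training sets differing in one whole prompt satisfy $P(W)\le e^\varepsilon P'(W)+\delta$ for all measurable $W$.

Let $b^2=4+16D/L$, and let $\tilde h_k$ be the vector $h$ of prompt $k$, projected onto the ball of radius $b$. We maximize the concave function
$$
F(\Gamma)=\frac1n\sum_{k=1}^N\min\{\tilde h_k^\top\Gamma\tilde h_k,\,36\}-\lambda\operatorname{tr}\Gamma,
\qquad \lambda=\frac8L+\sqrt{\frac{\omega}{rL}},
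$$
over $\mathcal K$. Each summand increases with $\Gamma$, so a poisoned prompt cannot penalize a useful direction. Each summand is also bounded, which limits the number of useless directions that the poison can add. The optimizer is standard noisy gradient ascent (Bassily et al., 2014).

> **Algorithm 1 (`CappedHead`).** Set
> $$G=\frac{b^2}\alpha+\lambda\sqrt D,\quad T=\lceil DG^2L^2\rceil,\quad \sigma=\frac{4b^2\sqrt{T\log(1/\delta)}}{n\varepsilon},\quad \gamma_0=\sqrt{\frac{D}{T(G^2+D^2\sigma^2)}}.$$
> Start at $\Gamma^0=0$. For $t=0,\dots,T-1$, draw a $D\times D$ standard Gaussian matrix $\Xi_t$ and set
> $$\Gamma^{t+1}=\Pi_{\mathcal K}\Big(\Gamma^t+\gamma_0\Big[\frac1n\sum_k\mathbf 1\{\tilde h_k^\top\Gamma^t\tilde h_k<36\}\,\tilde h_k\tilde h_k^\top-\lambda I+\sigma\Xi_t\Big]\Big).$$
> The projection $\Pi_{\mathcal K}$ symmetrizes and clips the eigenvalues to $[0,1]$. Output $\hat\Gamma=T^{-1}\sum_{t<T}\Gamma^t$.

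**Theorem 3.1.** *For $0<\varepsilon\le1$ and $0<\delta\le1/e$, Algorithm 1 is $(\varepsilon,\delta)$-differentially private. For every $\pi\in\mathcal P_r$ and every attacker, its error on a fresh clean prompt satisfies*
$$
\mathbb E\|\hat\Gamma h-w\|^2\lesssim\frac rL+\sqrt{\frac{\omega r}L}+\Big(1+\frac DL\Big)\Big(\sqrt{\frac Dn}+\frac{D^{3/2}\sqrt{\log(1/\delta)}}{n\varepsilon}\Big).
$$

The proof is in Section A.1.

**Remark 3.1.** The fixed heads $\Gamma=0$ and $\Gamma=I$ have errors at most $1$ and $4D/L$. Choosing the best of the three guarantees gives risk $O(\Phi(1))$ for large $N$. When $L\asymp D$ and $\eta$ is fixed, $N\gtrsim D^2\sqrt{\log(1/\delta)}/\varepsilon$ prompts suffice. For fixed privacy parameters, this is the scaling $N\asymp L^2\asymp D^2$ studied by Bonnerjee et al.

## 4 Cost of Poisoned Pretraining

We now show that the first two terms in Theorem 3.1 cannot be improved. Say that $f$ has *label degree at most $q$* if it is a polynomial of degree at most $q$ in $y_1,\dots,y_L$. Its coefficients may be arbitrary measurable functions of $x_1,\dots,x_L$.

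**Theorem 4.1.** *Let $q\ge1$ be an integer. For every $N$ and every learner whose output has label degree at most $q$, there are $\pi\in\mathcal P_r$ and an attacker such that*
$$
\mathbb E\,\mathcal R_\pi(\hat f)\ge c\,\Phi(q).
$$
*The attacker ignores the clean sample and inserts prompts from the model of Section 2 with a different task law. In particular, $\mathfrak R_\ell(N)\ge c\,\Phi(3^\ell)$.*

The proof is in Section A.2.

**Remark 4.1.** The hard task law has one common task and a few rare task directions. The attacker adds many decoy directions, each as frequent as a true rare direction. Serving a direction adds variance on the common task, because a low-degree polynomial cannot switch that direction off abruptly. The learner must either pay for the decoys or abandon the rare tasks.

The case $q=1$ already includes in-context ridge regression with any learned penalty. It also includes any number of gradient steps with learned preconditioners.

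Since $\Phi(1)\le q^2\Phi(q)$, the two theorems determine the minimax risk at every fixed depth. The next result shows that the dependence on depth is also correct.

**Theorem 4.2.** *Let $\Lambda=r\log(3L/\alpha)$. For all $D,L,r,\eta,\ell$ and all sufficiently large $N$,*
$$
\mathfrak R_\ell(N)\le C\Lambda^{22}\,\Phi(3^\ell).
$$

The proof, in Section A.3, learns a list of candidate tasks and trains a local head near each one. Polynomial gates then select among these heads. The main difficulty is to gate at resolution $\rho$ with degree close to $1/\rho$, for an arbitrary list in arbitrary dimension.

Substitution in Theorems 4.1 and 4.2 gives the following threshold.

**Corollary 4.3.** *Fix $r$, $\eta$ and $\theta\ge0$. Let $L\to\infty$ with $D\ge\sqrt L$ and $\ell=(\theta+o(1))\log_3L$. If $N$ grows sufficiently fast, then*
$$
\mathfrak R_\ell(N)=L^{-\min\{1/2+\theta,\ 1\}+o(1)} .
$$

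## 5 Robustness limits of `NoisyHead`

`NoisyHead` clips labels at a level $\mathcal C$. It projects each design matrix, which is $x_{L+1}h^\top/D$ in our units, onto a Frobenius ball. The radius prescribed by Bonnerjee et al. is at least $\mathcal C/\sqrt L$. The algorithm then runs noisy descent on the resulting ridge objective, whose weight matrix is $D\Gamma$ in our units.

**Proposition 5.1.** *Suppose $\mathbb Eww^\top=P/r$ for a rank-$r$ projector $P$, and let $k\le N$ be a positive multiple of $r$. An attacker replacing any $k$ prompts can ensure that the minimizer of this objective satisfies*
$$
\mathbb E\|\Gamma h-w\|^2\ge\Big(1-\sqrt{\frac{NL}{kD^2}}\Big)_+^2 .
$$
*This holds for every ridge penalty and every radius of the weight constraint.*

The proof is in Section A.4.

**Remark 5.1.** The case $r=D$ includes the Gaussian task law of Bonnerjee et al. Predicting zero has error one. So when $L\asymp D$, the target of `NoisyHead` loses its advantage over predicting zero once $k/N\gg1/D$. For $r\ll L$ and enough prompts, `CappedHead` has vanishing error whenever $1-\eta\gg r/L$. By Theorem 4.1, no learner of fixed depth can do so with a clean fraction of order $r/L$.

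## 6 Conclusion

A privately trained attention head can withstand far more than one poisoned prompt, and even a poisoned majority. The price is a slower rate in the context length, which only logarithmic depth removes. Our bounds are worst-case over task laws, and particular families may be easier. The deep construction is very wide and is neither efficient nor private. It remains open to remove the factor $\Lambda^{22}$, to dispense with the loss cap at growing depth, and to treat softmax attention.

## References

- K. Ahn, X. Cheng, H. Daneshmand, S. Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. NeurIPS, 2023.
- U. Anwar, J. von Oswald, L. Kirsch, D. Krueger, S. Frei. Adversarial robustness of in-context learning in transformers for linear regression. Preprint, 2024.
- J. Aspnes, R. Beigel, M. Furst, S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 1994.
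- R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014.
- S. Bonnerjee, Z. W. Yeon, A. Asch, S. Nandy, P. Ghosal. How private is your attention? Bridging privacy with in-context learning. arXiv:2504.16000, 2025.
- M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
- M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC, 2017.
- A. Das, A. Jain, W. Kong, R. Sen. Efficient list-decodable regression using batches. ICML, 2023.
- I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio, E. Viola. Bounded independence fools halfspaces. *SIAM J. Comput.*, 2010.
- I. Diakonikolas, D. Kane, A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. STOC, 2018.
- D. Donoho, R. Liu, B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, 1990.
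- R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- I. Halder, R. Dey, C. Pehlevan. A solvable theory of pre-training data poisoning: regime-dependent scaling exponents. arXiv:2609.32288, 2026.
- P. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 1964.
- W. Kong, R. Somani, S. Kakade, S. Oh. Robust meta-learning for mixed linear regression with small batches. NeurIPS, 2020.
- S. Kumano. Adversarially trained linear transformers are optimal robust in-context learners for Gaussian mixtures. arXiv:2610.07754, 2026.
- N. Linial, M. Saks. Low diameter graph decompositions. *Combinatorica*, 1993.
- Y. Lu, M. Letey, J. Zavatone-Veth, A. Maiti, C. Pehlevan. Asymptotic theory of in-context learning by linear attention. *PNAS*, 2025.
- N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.
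- T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.
- A. Souly et al. Poisoning attacks on LLMs require a near-constant number of poison samples. Preprint, 2025.
- L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 1986.
- R. Zhang, S. Frei, P. Bartlett. Trained transformers learn linear models in-context. *JMLR*, 2024.

## A Theoretical Details

For a clean prompt, write $g=h-w$. The auxiliary lemmas are in Section A.5.

### A.1 Proof of Theorem 3.1

**Privacy.** Replacing one prompt changes the gradient by at most $2b^2/n$ in Frobenius norm. An adaptive composition of $T$ Gaussian mechanisms with sensitivity $s$ and noise level $\sigma$ is $(a+2\sqrt{a\log(1/\delta)},\delta)$-private, where $a=Ts^2/(2\sigma^2)$ (Bun and Steinke, 2016). Here $a=\varepsilon^2/(8\log(1/\delta))$, so the first parameter is at most $\varepsilon$.

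**Optimization and sampling error.** The bracket in Algorithm 1 is an unbiased supergradient of $F$, with second moment at most $G^2+D^2\sigma^2$. Also $\|\Gamma\|_F^2\le D$ on $\mathcal K$. Telescoping the squared distance to a maximizer gives
$$
\mathbb E\big[\max_{\mathcal K}F-F(\hat\Gamma)\big]\le\frac D{2\gamma_0T}+\frac{\gamma_0(G^2+D^2\sigma^2)}2
\le\frac1L+\frac{4b^2D^{3/2}\sqrt{\log(1/\delta)}}{n\varepsilon}.
$$

Let $U(\Gamma)=\mathbb E_\pi\min\{\tilde h^\top\Gamma\tilde h,36\}$. Decompose
$$
F(\Gamma)=U(\Gamma)+Z(\Gamma)+V(\Gamma)-\lambda\operatorname{tr}\Gamma ,
$$
where $U+Z$ is the contribution of the unmarked prompts and $V$ that of the marked ones. The function $V$ is nondecreasing in the semidefinite order. It lies in $[0,36\hat\omega]$, where $n\hat\omega$ is the number of marked prompts and $\mathbb E\hat\omega=\omega$.

By symmetrization and contraction, with independent random signs $s_k$,
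$$
\mathbb E\sup_{\mathcal K}|Z|\le\frac{4\sqrt D}n\,\mathbb E\Big\|\sum_{k\text{ unmarked}}s_k\tilde h_k\tilde h_k^\top\Big\|_F\le4b^2\sqrt{\frac Dn}. \tag{A.1}
$$
Set $\xi=\max F-F(\hat\Gamma)+2\sup|Z|$. It suffices to bound the conditional test error by a constant times
$$
\lambda r+\frac{\hat\omega}{\lambda L}+\xi. \tag{A.2}
$$

**The trace.** Let $P$ project onto the subspace supporting $\pi$. Take $\hat\Gamma^+=\hat\Gamma+\Delta$ from Lemma A.2. Shrinking $h$ and applying the cap can only reduce a positive difference of quadratic forms. Lemmas A.1 and A.2(b) therefore give
$$
U(\hat\Gamma)-U(P)\le4(\operatorname{tr}\hat\Gamma+r)/L .
$$
Comparing $F(\hat\Gamma)$ with $F(P)$ yields
$$
\lambda\operatorname{tr}\hat\Gamma\le\lambda r+4(\operatorname{tr}\hat\Gamma+r)/L+36\hat\omega+\xi .
$$
Since $\lambda\ge8/L$,
$$
\operatorname{tr}\hat\Gamma\le3r+2(36\hat\omega+\xi)/\lambda. \tag{A.3}
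$$

**The bias.** Put $\beta=\mathbb E_\pi w^\top(I-\hat\Gamma)w=\mathbb E_\pi w^\top\Delta w$. By Lemma A.1, the conditional test error is at most $\beta+4\operatorname{tr}\hat\Gamma/L$. If $\operatorname{tr}\hat\Gamma>L$, then $\beta\le1<\operatorname{tr}\hat\Gamma/L$, and (A.3) proves (A.2).

Otherwise $\mathbb E[h^\top\hat\Gamma^+h\mid w]\le9$, and also $\mathbb E[\|h\|^2\mid w]\le b^2/4$. By Markov's inequality, with conditional probability at least $1/2$ we have both $\|h\|\le b$ and $h^\top\hat\Gamma^+h\le36$. Using $h^\top\Delta h\ge\frac12w^\top\Delta w-g^\top\Delta g$ on that event, and monotonicity elsewhere, we get
$$
U(\hat\Gamma^+)-U(\hat\Gamma)\ge\beta/4-4r/L .
$$
Since $V(\hat\Gamma^+)\ge V(\hat\Gamma)$, comparing $F(\hat\Gamma)$ with $F(\hat\Gamma^+)$ bounds the left side by $\lambda r+\xi$. Hence $\beta\lesssim\lambda r+\xi$. Together with (A.3), this proves (A.2). ∎

### A.2 Proof of Theorem 4.1

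**The term $r/L$.** Give the first $r$ coordinates of $w$ independent densities $\sqrt r\cos^2(\pi\sqrt r\,t/2)$ on $|t|\le r^{-1/2}$, and set the others to zero. This prior has Fisher information $\pi^2r<10r$ in each coordinate, and the context has information $L$.

The van Trees inequality bounds the Bayes squared error below by the reciprocal of their sum (Gill and Levit, 1995). Every estimator thus has total squared error at least $r/(L+10r)$. Projecting $f$ onto the unit ball gives squared error at most $4\min\{\|f-w\|^2,1\}$. So $\mathcal R_\pi(f)\gtrsim r/L$ for every $f$.

Let $\Psi$ be the second term of $\Phi(q)$, and set
$$
M=\min\big\{D,\lceil\sqrt{\omega rL}/q\rceil\big\},\qquad m=\min\{1/2,\ \omega r/M\}.
$$
We have $\Psi\le\min\{M/L,q^{-2}\}$. If $M\le r$ or $q>\sqrt L/8$, then $\Psi\lesssim r/L$ and we are done. Otherwise $2\le M\le2\sqrt{\omega rL}/q$, and therefore
$$
\min\{M/L,\ m/q^2\}\ge\Psi/2. \tag{A.4}
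$$

**The attack.** Let $\nu$ be the measure of Lemma A.3, and let $\nu_j$ be the law of $te_j$ for $t\sim\nu$. For $J\subset[M]$ of size $r$, define the clean and poison task laws
$$
\pi_J=(1-m)\delta_0+\frac mr\sum_{j\in J}\nu_j,\qquad
\pi_J'=\Big(1-\frac{m(M-r)}{\omega r}\Big)\delta_0+\frac m{\omega r}\sum_{j\in[M]\setminus J}\nu_j .
$$
Both are probability measures, and $\pi_J\in\mathcal P_r$.

The mixture $\alpha\pi_J+\eta\pi_J'$ gives every $\nu_j$, $j\in[M]$, weight $\alpha m/r$ and puts the rest at zero. The law of the training set, and hence of $\hat f$, does not depend on $J$. Averaging over $J$, it suffices to bound
$$
(1-m)\mathcal R_{\delta_0}(f)+\frac mM\sum_{j\le M}\mathcal R_{\nu_j}(f) \tag{A.5}
$$
from below for each fixed $f$ of label degree at most $q$.

**One direction.** Let $p_j=\mathbb P_{w=0}\big(|f_j|\ge1/(4\sqrt L)\big)$. We claim that
$$
p_j+q^2\mathcal R_{\nu_j}(f)\ge c. \tag{A.6}
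$$
Let $X_j\in\mathbb R^L$ collect the $j$th coordinates of the context features. Condition on all features and on the component $\epsilon^\perp$ of the noise orthogonal to $X_j$. Under $w=te_j$, the label vector is
$$
\epsilon^\perp+(t+\zeta)X_j,\qquad\zeta\sim\mathcal N(0,\|X_j\|^{-2}).
$$
Thus $f_j=\phi(t+\zeta)$ for a polynomial $\phi$ of degree at most $q$ that does not depend on $t$. Let $\mathcal I=[-L^{-1/2},L^{-1/2}]$, whose length is at most $1/(4q)$. There are two cases.

1. For every $\zeta\in\mathcal I$, we have $\int\min\{(\phi(t+\zeta)-t)^2,1\}\,d\nu(t)\ge2^{-13}q^{-2}$.
2. This fails for some $\zeta\in\mathcal I$. Lemma A.3, applied to $t\mapsto\phi(t+\zeta)-t$, then gives $\phi'\ge1/2$ on all of $\mathcal I$. Hence $|\phi|\ge1/(4\sqrt L)$ on at least half of $\mathcal I$.

The variable $\|X_j\|^2$ has mean $L$ and variance at most $2L$, and $L\ge64$. It therefore lies in $[L/2,3L/2]$ with probability at least $7/8$. On that event the density of $\zeta$ is at least $c\sqrt L$ on $\mathcal I$. The first case then contributes a constant to $q^2\mathcal R_{\nu_j}(f)$, and the second contributes a constant to $p_j$. This proves (A.6).

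**Summing over directions.** Let $Y$ count the $j\le M$ with $|f_j|\ge1/(4\sqrt L)$. By concavity,
$$
\min\{\|f\|^2,1\}\ge\min\Big\{\frac Y{16L},1\Big\}\ge\frac YM\min\Big\{\frac M{16L},1\Big\}.
$$
So (A.5) is at least
$$
c\min\Big\{\frac ML,\frac m{q^2}\Big\}\cdot\frac1M\sum_{j\le M}\big(p_j+q^2\mathcal R_{\nu_j}(f)\big).
$$
Now (A.4) and (A.6) finish the proof. ∎

### A.3 Proof of Theorem 4.2

With $C_1$ from Lemma A.1 and a large constant $C_2$, set
$$
\gamma=\frac\alpha{4L}(3\sqrt L)^{-r},\qquad\kappa=\frac{25C_1\log^2(1/\gamma)}L,\qquad\rho=\max\{7\sqrt\kappa,\ C_2\Lambda^93^{-\ell}\}.
$$
Then $\gamma\le1/12$ and $4/L\le\kappa\lesssim\Lambda^2/L$. For every fixed $A\succeq0$, Lemma A.1 gives
$$
\mathbb P(g^\top Ag>\kappa\operatorname{tr}A\mid w)\le\gamma^5. \tag{A.7}
$$

If $\rho>1$, then $L\lesssim\Lambda^2$ or $9^\ell\lesssim\Lambda^{18}$. The theorem then follows from the zero predictor or from Remark 3.1, respectively. So assume $\rho\le1$. Since $f=h$ has risk at most $4D/L$, we may also ignore the entry $D/L$ in $\Phi$.

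Below, $o(1)$ denotes a quantity tending to zero in probability as $N\to\infty$, uniformly over $\pi$ and the attacker. The risk is bounded, so events of vanishing probability can be discarded.

**Step 1: a short list of tasks.** Fix a finite $L^{-1/2}$-net $\mathcal N$ of the unit ball of $\mathbb R^D$. A prompt *prefers* $u$ to $v$ if $\|h-u\|<\|h-v\|$.

Call $u\in\mathcal N$ *popular* if some set $A_u$ of at least $\gamma N$ training prompts has the following property. For each $v\in\mathcal N$ with $\|v-u\|\ge5\sqrt\kappa$, all but at most $\gamma^4N$ prompts of $A_u$ prefer $u$ to $v$. Let $\mathcal L$ be a maximal $5\sqrt\kappa$-separated set of popular points, or $\{0\}$ if there are none.

Distinct $u,v\in\mathcal L$ satisfy $|A_u\cap A_v|\le2\gamma^4N$. If $\mathcal L$ contained $\lceil2/\gamma\rceil$ points, their sets would cover at least $(2-9\gamma^2)N>N$ prompts. Hence $|\mathcal L|\le K:=2/\gamma$.

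The support of $\pi$ is covered by at most $(3\sqrt L)^r$ balls of radius $2/\sqrt L\le\sqrt\kappa$ with centers in $\mathcal N$. Assign each task to one such ball. Call its center *heavy* if the assigned mass is at least $4\gamma/\alpha$. The other centers have total mass at most $1/L$.

Consider a clean prompt assigned to $u$, and a point $v$ with $\|v-u\|\ge5\sqrt\kappa$. Put $e=(v-u)/\|v-u\|$. By (A.7), with probability at least $1-\gamma^5$ we have $\langle h-u,e\rangle\le2\sqrt\kappa$, and then the prompt prefers $u$.

Hoeffding's inequality and a union bound over $\mathcal N^2$ show that, with probability tending to one, every heavy center is popular. On that event,
$$
\pi\{w:\operatorname{dist}(w,\mathcal L)>6\sqrt\kappa\}\le1/L. \tag{A.8}
$$

**Step 2: the predictor.** Apply Lemma A.5 to $\mathcal L$ with accuracy $\vartheta=1/L$. It provides directions $\mathcal E$, gates $\psi_c$, and a radius $\bar\rho=C_3\rho\log^2K$.

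If $h$ is $\rho$-near a point of $\mathcal L$, let $u$ be the first such point and put
$$
a_c(h)=|\psi_c(h)|\,\mathbf 1\{\|c-u\|\le\bar\rho\}.
$$
Otherwise put $a_c(h)=0$. For every prompt, clean or poisoned, $\sum_ca_c(h)\le5$. In this proof, set
$$
B=4(\bar\rho+3\rho)^2+8\kappa r,\qquad\lambda=4\kappa+\sqrt{\kappa B\min\{\omega,1/\omega\}/r}.
$$
For each $c\in\mathcal L$, let $\Gamma_c\in\mathcal K$ maximize
$$
F_c(\Gamma)=\frac1n\sum_ka_c(h_k)\Big[\min\{(h_k-c)^\top\Gamma(h_k-c),B\}-\lambda\operatorname{tr}\Gamma\Big].
$$
Take $\Gamma_c=0$ if all the weights vanish. Comparison with $\Gamma=0$ gives $\operatorname{tr}\Gamma_c\le B/\lambda$. The predictor is
$$
f(h)=\sum_{c\in\mathcal L}\psi_c(h)f_c(h),\qquad f_c(h)=c+\Gamma_c(h-c).
$$
Its degree is $O(\Lambda^9/\rho)$, which is at most $(3^\ell-1)/2$ for large $C_2$. By Lemma A.6, a depth-$\ell$ transformer computes it.

**Step 3: the error on a test prompt.** Condition on the training data and assume (A.8). The vectors $w-c$ lie in a subspace of dimension at most $2r$, with projector $P_c$. Take $\Gamma_c^+=\Gamma_c+\Delta_c$ from Lemma A.2 for this subspace. Call a fresh prompt *good* if:

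- $\operatorname{dist}(w,\mathcal L)\le6\sqrt\kappa$;
- $\langle g,e\rangle^2\le\kappa$ for every $e\in\mathcal E$;
- $g^\top\Gamma_c^+g\le\kappa\operatorname{tr}\Gamma_c^+$ for every $c\in\mathcal L$.

A prompt is bad with probability at most $1/L+(K^2+K)\gamma^5\le2/L$.

For a good prompt, $h$ is $\rho$-near the list point $u_0$ closest to $w$. The point $u$ used in Step 2 satisfies $\|u-u_0\|\le2\rho$, because $\mathcal E$ contains the direction between them when they differ. Thus $a_c(h)>0$ implies $\|w-c\|\le\bar\rho+3\rho$. For such $c$, the vector $z_c=h-c$ satisfies
$$
z_c^\top\Gamma_c^+z_c\le2(\bar\rho+3\rho)^2+2\kappa(B/\lambda+2r)\le B. \tag{A.9}
$$
For every $c$, we also have $\|f_c-w\|\le2+\sqrt B$. The properties of the gates and the Cauchy–Schwarz inequality now give
$$
\|f-w\|^2\lesssim\sum_ca_c(h)\|f_c-w\|^2+(1+B)/L^2. \tag{A.10}
$$

Define
$$
p_c=\mathbb E_\pi a_c(h),\qquad U_c(\Gamma)=\mathbb E_\pi\big[a_c(h)\min\{z_c^\top\Gamma z_c,B\}\big].
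$$
Apply Lemma A.2(a) to each term of (A.10). By (A.9), the cap in $U_c$ is inactive on good prompts. On bad prompts, the integrand of $U_c(\Gamma_c^+)-U_c(\Gamma_c)$ is nonnegative. Therefore
$$
\mathcal R_\pi(f)\lesssim\sum_c\big[U_c(\Gamma_c^+)-U_c(\Gamma_c)\big]+\kappa\sum_cp_c\operatorname{tr}\Gamma_c+\kappa r+\frac{1+B}L. \tag{A.11}
$$

**Step 4: optimality of the local heads.** Let $\omega_c=n^{-1}\sum_{k\text{ marked}}a_c(h_k)$ and $m_c=p_c+\omega_c$. Then $\sum_cp_c\le5$ and $\sum_c\omega_c\le5\omega+o(1)$.

There are finitely many possible lists, and $\mathbb E\|z_c\|^4$ is bounded uniformly in $\pi$. The argument for (A.1) therefore shows that, uniformly over lists, centers and $\Gamma\in\mathcal K$,
$$
F_c(\Gamma)=U_c(\Gamma)+V_c(\Gamma)-\lambda m_c\operatorname{tr}\Gamma+o(1),
$$
where $V_c$ is nondecreasing and takes values in $[0,B\omega_c]$. Comparison with $\Gamma_c^+$ gives
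$$
U_c(\Gamma_c^+)-U_c(\Gamma_c)\le2r\lambda m_c+o(1). \tag{A.12}
$$

Next put $\beta_c=\mathbb E_\pi[a_c(h)\mathbf 1\{\text{bad}\}]$, so that $\sum_c\beta_c\le10/L$. Comparison with $P_c$, using Lemma A.2(b) on good prompts, gives
$$
\lambda m_c\operatorname{tr}\Gamma_c\le2r\lambda m_c+\kappa p_c(\operatorname{tr}\Gamma_c+2r)+B(\omega_c+\beta_c)+o(1).
$$
Since $\kappa\le\lambda/4$ and $p_c\le m_c$, it follows that
$$
p_c\operatorname{tr}\Gamma_c\le4rp_c+2B(\omega_c+\beta_c)/\lambda+o(1).
$$
Combining this with $\operatorname{tr}\Gamma_c\le B/\lambda$, we obtain
$$
\kappa\sum_cp_c\operatorname{tr}\Gamma_c\lesssim\kappa r+\frac{\kappa B}\lambda\min\{1,\omega\}+\frac BL+o(1). \tag{A.13}
$$

**Step 5: the rate.** Insert (A.12), (A.13) and the value of $\lambda$ into (A.11). For large $N$,
$$
\mathbb E\,\mathcal R_\pi(f)\lesssim\kappa r+\frac{1+B}L+\kappa r\omega+\sqrt{\kappa Br\omega}.
$$
If $\kappa r\omega>B$, use $\Gamma_c=0$ for every $c$ instead. Then (A.10) gives risk $O(B)$. In either case, the expected risk is at most a constant times
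$$
\kappa r+\frac{1+B}L+\min\{\sqrt{\kappa Br\omega},\,B\}.
$$
Finally, $\kappa\lesssim\Lambda^2/L$ and $B\lesssim\Lambda^{22}\max\{9^{-\ell},1/L\}$. If $9^{-\ell}\le1/L$, bound the minimum by $B$. Otherwise substitute these estimates into both of its entries. Both cases give $C\Lambda^{22}\Phi(3^\ell)$. ∎

### A.4 Proof of Proposition 5.1

Let $v_1,\dots,v_r$ be an orthonormal basis of the range of $P$. For each $j$, use $k/r$ poisoned prompts with all features equal to $\sqrt Dv_j$, all context labels equal to $\mathcal C$, and query label zero. Their projected design matrix is $sv_jv_j^\top$ with $s\ge\mathcal C/\sqrt L$.

The objective at the minimizer is at most its value at zero, where the sum of squared residuals is at most $N\mathcal C^2$. Keeping only the poisoned residuals gives
$$
\frac1r\sum_j(v_j^\top\Gamma v_j)^2\le\frac{NL}{kD^2}.
$$
By Jensen's inequality,
$$
\mathbb E\|\Gamma h-w\|^2\ge\mathbb E\|(\Gamma-I)w\|^2\ge\frac1r\sum_j(1-v_j^\top\Gamma v_j)^2 .
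$$
The triangle inequality in $\mathbb R^r$ completes the proof. ∎

### A.5 Auxiliary Lemmas

**Lemma A.1.** *Fix $\|w\|\le1$. Then $\mathbb Eg=0$ and $\mathbb Egg^\top\preceq4I/L$. There is a constant $C_1\ge4$ such that, for all $A\succeq0$ and $p\ge1$,*
$$
\mathbb P\big(g^\top Ag>C_1p^2\operatorname{tr}A/L\big)\le e^{-p}.
$$

*Proof.* For a unit vector $v$, the variable $\langle x,v\rangle$ has variance one and fourth moment at most three. This gives the first two claims.

The variable $y\langle x,v\rangle$ is a product of two sub-Gaussian variables with absolute constants. Bernstein's concentration inequality gives $\|\langle g,v\rangle\|_{L^{2p}}\le Cp/\sqrt L$. Diagonalizing $A$ and using Minkowski's inequality, we get $\|g^\top Ag\|_{L^p}\le C^2p^2\operatorname{tr}A/L$. Markov's inequality finishes the proof. ∎

**Lemma A.2.** *Let $\Gamma\in\mathcal K$, and let $S$ be a subspace of dimension at most $d$ with projector $P$. There is $\Delta\succeq0$ with $\operatorname{tr}\Delta\le d$ such that $\Gamma^+=\Gamma+\Delta$ belongs to $\mathcal K$ and fixes $S$ pointwise. For $v\in S$, $g\in\mathbb R^D$ and $z=v+g$,*
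$$
\text{(a)}\quad\|\Gamma z-v\|^2\le2z^\top\Delta z+2g^\top\Gamma^+g,\qquad\text{(b)}\quad z^\top\Gamma z-z^\top Pz\le g^\top\Gamma^+g .
$$

*Proof.* Put $A=I-\Gamma$, let $\Pi$ project onto $A^{1/2}S$, and set $\Delta=A^{1/2}\Pi A^{1/2}$. Then $0\preceq\Delta\preceq A$, its rank is at most $d$, and $\Delta v=Av$ on $S$.

For (a), use $\Gamma z-v=\Gamma^+g-\Delta z$ and the inequality $M^2\preceq M$ for $M\in\mathcal K$. For (b), note that $\Gamma^+-P$ annihilates $S$, so
$$
z^\top(\Gamma-P)z\le z^\top(\Gamma^+-P)z=g^\top(\Gamma^+-P)g\le g^\top\Gamma^+g .\qquad∎
$$

**Lemma A.3.** *For each integer $q\ge1$, there is a probability measure $\nu$ on $[-1,1]$ with the following property. If $p$ has degree at most $q$ and $\int\min\{p^2,1\}\,d\nu<2^{-13}q^{-2}$, then $|p'(z)|\le1/2$ for all $|z|\le1/(4q)$.*

*Proof.* Let $\theta_k=2\pi k/(4q+1)$ for $|k|\le2q$. Give the point $\sin\theta_k$ mass proportional to $1/(1+k^2)$. The normalizing sum is below four, so each mass is at least $1/(20q^2)$. The hypothesis therefore forces $|p|<1$ at every atom, and the cap can be dropped.

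Let $K(\theta)=(2q+1)^{-1}\sum_{|j|\le q}e^{ij\theta}$ be the normalized Dirichlet kernel. It satisfies $K(0)=1$, $|K'|\le q$, and $|K(\theta_k)|\le1/|k|$ for $k\ne0$.

The trigonometric polynomial $S(\theta)=p(\sin\theta)K(\theta)$ has degree at most $2q$. By Cauchy–Schwarz on its $4q+1$ coefficients and the discrete Parseval identity,
$$
\|S\|_\infty^2\le\sum_kS(\theta_k)^2\le8\int p^2\,d\nu<2^{-10}q^{-2}.
$$
Bernstein's derivative inequality gives $\|S'\|_\infty\le2q\|S\|_\infty$. For $|\theta|\le1/(2q)$, both $K(\theta)$ and $\cos\theta$ are at least $1/2$. Differentiating $S/K$ gives $|p'(\sin\theta)|\le16q\|S\|_\infty\le1/2$. These values of $\sin\theta$ cover $|z|\le1/(4q)$. ∎

The next lemma selects among items whose membership tests may be ambiguous. Let $m,K\ge2$ and $I=\lceil\log_2m\rceil$. A *chain* is a sequence $A_0\subseteq\dots\subseteq A_{I+1}\subseteq[m]$. An array $x\in[0,1]^{[m]\times\{0,\dots,I\}}$ *fits* the chain if $x_{a,i}=1$ for $a\in A_i$ and $x_{a,i}=0$ for $a\notin A_{i+1}$.

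**Lemma A.4.** *Given at most $K$ chains, there are polynomials $Q_1,\dots,Q_m$ of degree at most $J=O(\log m\log K)$, whose coefficients have total absolute sum at most $(m+1)^J$. Whenever $x$ fits one of the chains, they satisfy*
$$
\sum_a|Q_a(x)|\le4,\qquad Q_a(x)=0\ \text{ for }a\notin A_{I+1},\qquad\sum_aQ_a(x)=1\ \text{ if }A_0\ne\emptyset .
$$

*Proof.* Go through the levels $i=I,I-1,\dots,0$, spending $\lceil8\log(2K)\rceil$ rounds at each. Let $J$ be the total number of rounds and $i(j)$ the level of round $j$. In round $j$, form a set $B_j$ by including each item independently with probability $2^{-i(j)}/4$. Define
$$
S_j=\sum_{a\in B_j}x_{a,i(j)},\qquad\tilde Q_a=\sum_j\mathbf 1\{a\in B_j\}\,x_{a,i(j)}\prod_{k<j}(1-S_k).
$$
These polynomials obey the degree, coefficient and vanishing conditions. Moreover, $\sum_a\tilde Q_a=1-\prod_j(1-S_j)$.

For a given chain, let $i^*$ be the largest $i\le I$ with $|A_i|\ge2^i$, if there is one. There is one whenever $A_0\ne\emptyset$. Call a round *early* if its level is at least $i^*$. If $i^*$ does not exist, call all rounds early. At the level $i$ of an early round, $|A_{i+1}|<2^{i+1}$. Hence $\mu_j:=\mathbb ES_j\le1/2$ for every fitting array.

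A round at level $i^*$ is a *hit* if $B_j\cap A_{i^*+1}$ consists of exactly one item, which lies in $A_{i^*}$. This has probability at least $\frac14\cdot\frac12$. Let $\mathcal G$ be the event that every chain possessing an $i^*$ has a hit. A union bound gives $\mathbb P(\mathcal G)\ge1/2$.

The event $\mathcal G$ does not depend on $x$, so $Q_a=\mathbb E[\tilde Q_a\mid\mathcal G]$ is a polynomial obeying the same three conditions. A hit makes $S_j=1$ for every fitting array. It forces $\sum_a\tilde Q_a=1$ and cancels all later terms.

It remains to bound the absolute sum. For numbers $t_a\in[0,1]$,
$$
\Big(\sum_at_a-1\Big)_+\le\sum_{a<b}t_at_b .
$$
Indeed, $\sum_at_a-\sum_{a<b}t_at_b$ is multilinear and at most one at every vertex of the cube. In an early round it follows that
$$
\mathbb E|1-S_j|=1-\mu_j+2\,\mathbb E(S_j-1)_+\le1-\mu_j+\mu_j^2\le1-\mu_j/2 .
$$
On $\mathcal G$, only early rounds contribute. By independence and telescoping,
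$$
\sum_a|Q_a|\le2\sum_{j\text{ early}}\mu_j\prod_{k<j}(1-\mu_k/2)\le4.\qquad∎
$$

For a finite set $\mathcal L$ in the unit ball, let $\mathcal E$ consist of the unit vectors $(u-v)/\|u-v\|$ with distinct $u,v\in\mathcal L$. Say that $h$ is *$\rho$-near* $u$ if $|\langle h-u,e\rangle|\le\rho$ for every $e\in\mathcal E$.

**Lemma A.5.** *Let $1\le|\mathcal L|\le K$, with $K\ge2$, and let $\rho,\vartheta\in(0,1]$. There are polynomials $(\psi_c)_{c\in\mathcal L}$ on $\mathbb R^D$, of degree $O(\rho^{-1}\log^9(K/\vartheta))$, such that whenever $h$ is $\rho$-near $u\in\mathcal L$,*
$$
\Big|\sum_c\psi_c(h)-1\Big|\le\vartheta,\qquad\sum_c|\psi_c(h)|\le5,\qquad\sum_{c:\ \|c-u\|>C_3\rho\log^2K}|\psi_c(h)|\le\vartheta .
$$

*Proof.* For a single point, take $\psi=1$. Otherwise we apply Lemma A.4 twice. We first work with *ideal steps*. An ideal step at threshold $\theta$, evaluated at $z$, is a value in $[0,1]$ that equals one if $z\ge\theta+\rho$ and zero if $z\le\theta-\rho$.

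*Testing one ball.* Let $I=\lceil\log_2|\mathcal E|\rceil$ and $\rho_1=4\rho(I+1)$. Fix $c\in\mathcal L$ and $R\ge0$. Take $\mathcal E$ as the set of items, with one chain for each $u\in\mathcal L$:
$$
A_i(u)=\{e:\langle u-c,e\rangle>R+\rho_1-4\rho i\}.
$$
Let $x_{e,i}$ be an ideal step at threshold $R+\rho_1-4\rho i-2\rho$, evaluated at $\langle h-c,e\rangle$. If $h$ is $\rho$-near $u$, this array fits the chain of $u$.

So $s=\sum_eQ_e(x)$ lies in $[-4,4]$. It equals zero if $\|u-c\|\le R$, and one if $\|u-c\|>R+\rho_1$. Define
$$
b_{c,R}=(1-s^2)^2(1-s^2/16)^{32}.
$$
This lies in $[0,1]$, since $|1-s^2|e^{-s^2}\le1$. It equals one in the first case and zero in the second.

*Selecting a center.* Now take $\mathcal L$ as the set of items, with chains $A_i(u)=\{c:\|u-c\|\le i\rho_1\}$. The array $x_{c,i}=b_{c,i\rho_1}$ fits the chain of $u$, and $A_0(u)=\{u\}$. Lemma A.4 gives weights $\psi_c$ with sum one and absolute sum at most four. They vanish beyond distance $O(\rho_1\log K)=O(\rho\log^2K)$ from $u$.

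*Replacing the ideal steps.* As polynomials in the step values, the $\psi_c$ have degree $O(\log^4K)$ and total absolute coefficient sum $\exp(O(\log^5K))$. Changing each step value by at most $\vartheta'$, within $[0,1]$, therefore changes $(\psi_c)$ by at most $\vartheta'\exp(O(\log^5K))$ in $\ell_1$. This is at most $\vartheta$ for a choice with $\log(1/\vartheta')=O(\log^5(K/\vartheta))$.

All arguments $\langle h-c,e\rangle$ lie in $[-3,3]$. On this interval we use the standard polynomial step (see Diakonikolas et al., 2010). Take the ramp that rises from $1/8$ to $7/8$ across $[\theta-\rho,\theta+\rho]$ and is constant elsewhere. By Jackson's theorem, a polynomial of degree $O(1/\rho)$ approximates it within $1/8$.

Compose that polynomial with $t\mapsto\mathbb P(\operatorname{Bin}(k,t)\ge k/2)$, where $k=O(\log(1/\vartheta'))$. The result takes values in $[0,1]$ and, by Hoeffding's inequality, is within $\vartheta'$ of an ideal step. Substituting these polynomials gives the stated degree and the three bounds. ∎

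**Lemma A.6.** *If $f:\mathbb R^D\to\mathbb R^D$ is a polynomial of degree at most $(3^\ell-1)/2$, then some depth-$\ell$ linear transformer outputs $\langle f(h),x_{L+1}\rangle$.*

*Proof.* Put $q_j=(3^j-1)/2$. We maintain the following property after $j$ layers. For each monomial $\mu(h)$ of degree at most $q_j$ and each original row of $E$, some current row equals $\mu(h)$ times that original row. This holds for $j=0$.

Every monomial of degree between $1$ and $q_{j+1}=3q_j+1$ factors as $\mu_1\mu_2\mu_3h_a$, with each $\mu_i$ of degree at most $q_j$. Let row $i_1$ hold $\mu_1$ times feature row $a$, and let row $i_2$ hold $\mu_2$ times the label row. Then $H_{i_1i_2}=\mu_1\mu_2h_a$.

Let row $i_3$ hold $\mu_3$ times the desired original row, and let $i_0$ be an unused zero row. The head with $W^{PV}=e_{i_0}e_{i_1}^\top$ and $W^{KQ}=e_{i_2}e_{i_3}^\top$ writes the required product into row $i_0$. Using one head for each new row completes the induction.

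After $\ell$ layers, the last column contains $\mu(h)x_{L+1,a}$ for every $a\in[D]$ and every monomial $\mu$ of degree at most $q_\ell$. A linear readout gives the claim. ∎
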